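# How Wide Can the Truncations Be? A Sharp Threshold for On-Line Estimation of an Autoregressive Unit Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive likelihood estimator in an $AR(1)$ model can be truncated to an interval of radius $r(I_t)$ around the least squares (LS) estimator, where $I_t$ is the sum of the squared regressors. It is known that this interval should not shrink too fast. We show that at a unit root it must not shrink too slowly either. We assume a bounded score, a mild local regularity condition, and innovations with a positive, symmetric, unimodal density in the normal domain of attraction of an $a$-stable law ($a=2$ means finite variance). Among shrinking radii that are polynomially larger than the LS error, the critical radius is $(K\log\log I_t/I_t)^{1/(a+2)}$, where $K$ is given by an eigenvalue problem. With a smaller constant the procedure is asymptotically efficient. With a larger one it converges, with positive probability, at a polynomially slower rate, described by an exact law of the iterated logarithm. The radius $cI_t^{-\varepsilon}$ gives efficiency at a unit root if and only if $1/(a+2)\le\varepsilon<a/(a+2)$.

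Keywords: Asymptotic efficiency, Law of the iterated logarithm, Moving truncation bounds, Stochastic approximation, Unit root

## 1 Introduction

Stochastic approximation, introduced by Robbins and Monro [12], replaces an estimating equation by a recursion that uses each observation once. Such a recursion may be reliable only near the true parameter, and since [9] and [7] auxiliary consistent estimators have been used to keep it there. Recursive M-estimators for time series are studied, for example, in [1] and [11].

For the $AR(1)$ process, Sharia [13] proposed truncating the likelihood recursion to an interval of radius $cI_t^{-\varepsilon}$ around the LS estimator. For a stationary process with a finite fourth moment, the result is efficient if $1/4\le\varepsilon<1/2$ ([13], Corollary 5.3). A general theory of moving bounds followed in [15]–[17]. The general asymptotic linearity theorems assume that the truncation eventually stops acting (condition (4.9) in [13], condition (E1) in [17]), and the accompanying discussions warn against intervals that shrink too fast.

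We ask the opposite question: *can the intervals shrink too slowly?* In [13] the restriction $\varepsilon\ge1/4$ enters through the fourth moment and looks removable. For bounded scores, and under the assumptions of Section 3, we show that it can indeed be removed when $|\theta|<1$. When $|\theta|=1$ and the variance is finite, the same number $1/4$ turns out to be an exact threshold, for a different reason. Beyond it, the procedure is with positive probability much worse than the LS estimator it was meant to improve. We locate the threshold up to the constant in front of an iterated logarithm, also for innovations of infinite variance, and we describe the paths on which the procedure fails.

Off-line M-estimators at a unit root are treated in [5] and [10], and we are not aware of earlier necessary conditions of the present kind for on-line procedures. Our proofs borrow two classical ideas. One is the exponential bound of ruin theory. The other is the derivation of iterated logarithm constants from Feynman–Kac eigenvalues, due to Donsker and Varadhan [6] and carried over to random walks by Jain [8].

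Section 2 defines the procedure and explains the threshold heuristically. Sections 3 and 4 contain the results on convergence and on efficiency, and Section 5 gives examples. All proofs are in the appendices.

## 2 Estimation algorithms with LS truncations

Let
$$X_t=\theta X_{t-1}+\xi_t,\qquad I_t=I_{t-1}+X_{t-1}^2,\qquad t=1,2,\dots,$$
and consider the recursions
$$\hat\theta^{LS}_t=\hat\theta^{LS}_{t-1}+I_t^{-1}X_{t-1}(X_t-\hat\theta^{LS}_{t-1}X_{t-1}),$$
$$\hat\theta_t=\Big[\hat\theta_{t-1}+I_t^{-1}X_{t-1}\,\phi(X_t-\hat\theta_{t-1}X_{t-1})\Big]_{\hat\theta_t^{LS}-r_t}^{\hat\theta_t^{LS}+r_t},\qquad r_t=r(I_t).\tag{2.1}$$
The brackets denote projection onto the indicated interval. The truncation is *active* at time $t$ if this projection changes the value. The starting values $\hat\theta_0$, $\hat\theta_0^{LS}$ and $I_0\ge0$ are arbitrary constants, subject to $I_1>0$ a.s.

If $\xi_t$ has density $g$ with Fisher information $i_g$, the *likelihood case* is $\phi=-g'/(i_gg)$. With $r(u)=cu^{-\varepsilon}$ it gives procedure (2.5) of [13].

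Suppose that sums of $n$ innovations are of order $n^{1/a}$, and put
$$q=a+2,\qquad \Delta_t=\hat\theta_t-\theta,\qquad D_t=\hat\theta_t^{LS}-\theta,\qquad y_t=I_t|\Delta_t|^q,\qquad L(u)=\log\log u,$$
$$h(w)=-E\phi(\xi_1-w),\qquad H(w)=wh(w),\qquad U(w)=qH(w)-w^2 .$$

The rest of this section is heuristic. Let $\theta=1$ and let $\phi$ be bounded. Then $\sum|X_{t-1}|/I_t<\infty$, so the recursion can travel only a finite distance by itself. The truncation has to bring it within reach of $\theta$.

If we ignore the noise and the truncation, then $\Delta_t-\Delta_{t-1}\approx-X_{t-1}h(\Delta_{t-1}X_{t-1})/I_t$, and hence
$$y_t-y_{t-1}\approx-|\Delta_{t-1}|^a\,U(\Delta_{t-1}X_{t-1}).$$
While $y_t$ is large, $\Delta_t$ varies slowly, and $\Delta_tX_t$ resembles a stable process observed at time steps $|\Delta_t|^a$. Thus $y_t$ behaves like the capital in a ruin problem, where ruin means that the estimator reaches $\theta$. The ruin probability from level $y$ should be about $e^{-y/K}$, with $K$ determined by $U$. There is roughly one attempt per doubling of $I_t$, each starting from the boundary level $I_tr_t^q$. So ruin should be certain when this level stays below $K\log\log I_t$.

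## 3 Convergence

Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$. Relations between random variables hold almost surely unless we say otherwise. We use the following conditions.

**(A1)** The $\xi_t$ are i.i.d. and independent of $X_0$. Their density $g$ is positive, even and non-increasing on $\mathbb R_+$. For some $a\in(0,2]$ and $\varsigma>0$, the sums $n^{-1/a}(\xi_1+\dots+\xi_n)$ converge weakly to the law with characteristic function $\exp(-\varsigma|u|^a)$.

**(A2)** The function $\phi$ is Borel, bounded, odd and non-negative on $\mathbb R_+$. For some $\varepsilon_0>0$, $h(w)=w+O(|w|^{1+\varepsilon_0})$ as $w\to0$.

**(A3)** The function $r$ is positive and Borel, and $r(u)\to0$ as $u\to\infty$. For some $\delta_0<a/q$, $r(u)\ge u^{-\delta_0}$ for large $u$.

If the variance $\sigma^2$ is finite, then $a=2$, $q=4$ and $\varsigma=\sigma^2/2$. In the settings below, (A3) gives $D_t=o(r_t)$. So the truncation is admissible in the sense of [13], and $\hat\theta_t$ is strongly consistent.

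Define
$$\mathcal E(f)=\frac{\varsigma}{2\pi}\int|u|^a\,\Big|\int e^{iuw}f(w)\,dw\Big|^2du,\qquad K=\sup_{0\ne f\in C_c^\infty(\mathbb R)}\frac{\int U(w)f^2(w)\,dw}{\mathcal E(f)} .\tag{3.1}$$
For $a=2$ we have $\mathcal E(f)=\frac{\sigma^2}2\int (f')^2$. We say that the estimator is *captured* on the event
$$\mathcal C=\{I_t^\gamma\Delta_t\to0\ \text{ for every }\gamma<1/2\}.$$

**Theorem 3.1** *Suppose that $|\theta|=1$, that (A1)–(A3) hold, and that*
$$\frac{u\,r(u)^{a+2}}{\log\log u}\to R\in[0,\infty]\qquad(u\to\infty).$$
*Then $0<K<\infty$, and the following holds for all starting values.*

*(i) If $R<K$, then $P(\mathcal C)=1$.*

*(ii) If $R>K$, then $P(\mathcal C)<1$. Almost surely on the complement of $\mathcal C$, the truncation is active infinitely often and*
$$\liminf_{t\to\infty}\frac{I_t\,|\hat\theta_t-\theta|^{a+2}}{\log\log I_t}=R-K.\tag{3.2}$$

**Remark 3.2** There is no intermediate behaviour in (ii): eventually the error is either at most $I_t^{-1/2+o(1)}$ or larger than $I_t^{-1/(a+2)}$. The proof shows that one large innovation can trigger the second alternative. We do not estimate its probability, which may be small, and we do not decide the case $R=K$.

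Inside the stationary region there is no such threshold.

**Proposition 3.3** *Suppose that $|\theta|<1$, that (A1)–(A3) hold, and that $E|\xi_1|^p<\infty$ for some $p>2$. Then $P(\mathcal C)=1$.*

## 4 Asymptotic behaviour

We call $\hat\theta_t$ *asymptotically linear* if
$$I_t^{1/2}(\hat\theta_t-\theta)=I_t^{-1/2}\sum_{s=1}^tX_{s-1}\phi(\xi_s)+o_P(1).\tag{4.1}$$
This is the usual expansion of the off-line M-estimator (see [5], [10]). In the likelihood case, (4.1) is the definition of asymptotic efficiency in [14], and we use the word in this sense.

**Theorem 4.1** *Expansion (4.1) holds under the conditions of Theorem 3.1(i) and under those of Proposition 3.3. Under the conditions of Theorem 3.1(ii) it fails, and $I_t^{1/2}|\hat\theta_t-\theta|\to\infty$ with positive probability.*

**Corollary 4.2** *Suppose that $|\theta|=1$, that (A1) and (A2) hold, and that $r(u)=cu^{-\varepsilon}$ with $c,\varepsilon>0$. Then (4.1) holds if and only if*
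$$\frac1{a+2}\le\varepsilon<\frac a{a+2}.$$
*If $\varepsilon<\min(1,a)/(a+2)$, then $|\hat\theta_t^{LS}-\theta|/r_t\to0$, whereas $|\hat\theta_t-\theta|/r_t\to1$ with positive probability.*

Together, these results show that the range of exponents in [13] is exactly the right one for the closed parameter interval.

**Corollary 4.3** *Suppose that (A1) and (A2) hold, that $E|\xi_1|^p<\infty$ for some $p>2$, and that $r(u)=cu^{-\varepsilon}$ with $c,\varepsilon>0$. Then (4.1) holds for every $\theta\in[-1,1]$ if and only if $1/4\le\varepsilon<1/2$.*

## 5 Examples

### 5.1 Laplace innovations

Let $g(z)=e^{-|z|}/2$. In the likelihood case $\phi(z)=\operatorname{sign}z$ and $h(w)=(1-e^{-|w|})\operatorname{sign}w$. At a unit root, the radius $c(\log\log I_t/I_t)^{1/4}$ (for large $I_t$) gives an efficient estimator if $c^4<K$ and an inefficient one if $c^4>K$, where
$$K=\sup_f\frac{\int\{4|w|(1-e^{-|w|})-w^2\}f^2(w)\,dw}{\int f'(w)^2\,dw}.$$

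### 5.2 AR(1) with Student innovations

With $\nu$ degrees of freedom, the likelihood case is $\phi(z)=(\nu+3)z/(\nu+z^2)$. Condition (A2) holds because $E\phi'(\xi_1)=1$ and $\phi''$ is bounded. For $\nu\neq2$, condition (A1) holds with $a=\min(\nu,2)$. The value $\nu=2$ needs a logarithmic normalisation and is not covered. At $|\theta|=1$ we obtain the following classification.

| Degrees of freedom | Exponents for which the radius $cI_t^{-\varepsilon}$ gives efficiency |
|---|---|
| $\nu>2$ | $1/4\le\varepsilon<1/2$ |
| $1<\nu<2$ | $1/(\nu+2)\le\varepsilon<\nu/(\nu+2)$ |
| $0<\nu\le1$ | none |

In [13], efficiency is obtained for stationary processes with $\nu\ge5$. Corollary 4.3 extends this to $\nu>2$ and $|\theta|\le1$. For $1<\nu<2$ and $|\theta|=1$, the efficient procedure has error of order $t^{-1/2-1/\nu}$, although the LS estimator guiding it has error of order $t^{-1}$. The window closes at the Cauchy law. The only exponent that works throughout the first two rows is $\varepsilon=1/3$.

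## A Proofs

The case $\theta=-1$ reduces to $\theta=1$: multiply $X_t$ and $\xi_t$ by $(-1)^t$ and change the signs of both estimators. So $\theta=1$ below, except where $|\theta|<1$ is mentioned. The positive constants $C$ and $c_0$ may change from line to line.

The function $h$ is bounded, odd and continuous. Also $H\ge0$, because
$$h(w)=\int_0^\infty\phi(z)\{g(z-w)-g(z+w)\}\,dz.$$
For $\eta>0$ put $\overline H=H+\eta(1+w^2)$ and $\underline H=H-\eta(1+w^2)$. For all $\rho>1$ sufficiently close to 1, all $d>0$ and all $x$,
$$\underline H(dx)\le d\,|x\,h(zx)|\le\overline H(dx)\qquad\text{whenever }\rho^{-2}\le|z|/d\le\rho^2.\tag{A.1}$$
This follows from the boundedness of $h$ when $|dx|$ is large, and from its continuity otherwise.

Fix $w_0>0$ such that $h(w)/w\ge3/4$ for $0<|w|\le2w_0$. Fix exponents with
$$\delta_0<\delta<a/q,\qquad \max(\delta,1/q)<\gamma<1/2 .$$
Put
$$W_t=\Delta_tX_t,\qquad e_t=\phi(\xi_t-W_{t-1})+h(W_{t-1}),\qquad N_t=\sum_{s>t}\frac{X_{s-1}e_s}{I_s},\qquad Z_t=\Delta_t+N_t .$$
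The $e_t$ are bounded martingale differences. By Lemma B.3(c), the event
$$G_n=\{|D_t|\le2I_t^{-\delta}\text{ and }|N_t|\le I_t^{-\gamma}\text{ for all }t\ge n\}$$
occurs for all large $n$. The process $Z_t$ is not adapted, and we use it only in pathwise arguments.

**Lemma A.1** *Suppose that $G_n$ occurs and that $I_n$ exceeds a sufficiently large constant. If $t>n$ and $|Z_{t-1}|\ge9I_{t-1}^{-\gamma}$, then*
$$|Z_t|\le|Z_{t-1}|-|X_{t-1}h(W_{t-1})|/I_t.\tag{A.2}$$
*If, in addition, $|Z_{t-1}X_{t-1}|\le w_0$, then*
$$|Z_t|\le|Z_{t-1}|\big(1-\tfrac23X_{t-1}^2/I_t\big).\tag{A.3}$$
*If $t>n$ and $|Z_{t-1}|<9I_{t-1}^{-\gamma}$, then $|Z_t|\le10I_{t-1}^{-\gamma}$. Consequently*
$$|Z_t|\le\max(|Z_s|,10I_s^{-\gamma}),\qquad n\le s\le t.\tag{A.4}$$

**Proof** By (2.1), $Z_t$ is the projection of $Z_{t-1}-X_{t-1}h(W_{t-1})/I_t$ onto the interval with centre $D_t+N_t$ and radius $r_t$. This interval contains 0, so the projection does not increase the modulus. The subtracted term is zero or has the sign of $\Delta_{t-1}$. Its modulus is at most $\|\phi\|_\infty I_t^{-1/2}\le I_{t-1}^{-\gamma}$. Finally, $|Z_{t-1}|\ge9I_{t-1}^{-\gamma}$ implies $8/9\le\Delta_{t-1}/Z_{t-1}\le10/9$. All the assertions follow. $\diamondsuit$

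**Lemma A.2** *Let $y_*>0$. Almost surely, if $y_n\le y_*$ and $|W_n|\le w_0/4$ for infinitely many $n$, then $\mathcal C$ occurs.*

**Proof** For a large constant $u_*$ define
$$A_n=\{I_n\ge u_*,\ y_n\le y_*,\ |W_n|\le w_0/4\},\qquad B_n=\{2|\Delta_nX_t|(I_n/I_t)^\gamma\le w_0\text{ for all }t\ge n\}.$$
We first show that $P(B_n\mid\mathcal F_n)\ge c_0$ on $A_n$. We may assume that $d=|\Delta_n|>0$. Note that $d^q\le y_*/u_*$ is small.

Let $Y$ be the stable process of Appendix B, started at $x$ with $|x|\le w_0/4$. For small $\epsilon>0$, the event
$$\Big\{\sup_{[0,1]}|Y-x|<w_0/4,\quad\inf_z\int_0^1(Y_s-z)^2ds>\epsilon\Big\}$$
has a positive probability that does not depend on $x$. By symmetry, at least half of this probability is carried by paths with $|Y_1|\le w_0/4$.

Concatenate such pieces and apply (IP) of Appendix B. For each $M$ we obtain a $T$ such that, with $n'=n+\lceil Td^{-a}\rceil$ and $u_*$ large, the event
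$$\max_{n\le t\le n'}d|X_t|<w_0/2,\qquad I_{n'}>Md^{-q}$$
has conditional probability bounded away from zero. Given this event, Lemma B.3(d) and $I_n\le y_*d^{-q}$ show that, with probability at least $1/2$,
$$2d|X_t|(I_n/I_t)^\gamma\le y_*^\gamma\big(w_0M^{-\gamma}+2bM^{1/q-\gamma}\big)\qquad\text{for all }t\ge n'.$$
For large $M$ the right-hand side is at most $w_0$. This proves the lower bound.

For $n\ge m$ we therefore have $P(\bigcup_{k\ge m}A_k\cap B_k\mid\mathcal F_n)\ge c_0\mathbf 1_{A_n}$. By Lévy's zero–one law, if $A_n$ occurs infinitely often, then so does $A_n\cap B_n$.

Take a large $n$ for which $B_n$ occurs, and put $Q=\max(2I_n^\gamma|\Delta_n|,11)$. Then $I_n^\gamma|Z_n|\le Q$. Since $X_t=o(I_t^\gamma)$, we also have $Q|X_t|I_t^{-\gamma}\le w_0$ for all $t\ge n$.

Now $I_t\sim I_{t-1}$, and $1-\frac23x\le(1-x)^\gamma$ for small $x\ge0$. Hence Lemma A.1 gives, for large $t$,
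$$|Z_{t-1}X_{t-1}|\le w_0\quad\Longrightarrow\quad I_t^\gamma|Z_t|\le\max(I_{t-1}^\gamma|Z_{t-1}|,11).\tag{A.5}$$
By induction, $I_t^\gamma|Z_t|\le Q$ for all $t\ge n$. In particular $Z_tX_t\to0$. We may then apply (A.5) with $\gamma$ arbitrarily close to $1/2$, which yields $\mathcal C$. $\diamondsuit$

**Lemma A.3** *Let $0<R'<\infty$. Almost surely on $\{\limsup y_t/L(I_t)<R'\}$,*
$$\liminf y_t/L(I_t)\le\max(R'-K,0).$$
*If $R'<K$, then $\mathcal C$ occurs almost surely on the same event.*

**Proof** Fix $0<K'<K$ and $0<\kappa<1$. Take $\eta,T,\alpha,\beta$ and $\Lambda=q\alpha-\beta$ from Lemma B.4 with $w_1=w_0/8$, and take $\rho$ from (A.1). Choose $v_*$ so large that, for $v>v_*$,
$$1-\frac\alpha{v+\beta}\ge\frac1\rho,\qquad (v+\beta)\Big(1-\frac\alpha{v+\beta}\Big)^q\le v-\kappa\Lambda .$$

*Step 1: an attempt starting at time $n$.* Let $n$ be large and $\ell=\log\log n$. Let $u_0$ be the projection of $I_n$ onto $[n^{q/a}\ell^{-c_1},\,n^{q/a}(\log n)^{c_1}]$. By Lemma B.3(a), $u_0=I_n$ eventually. Define
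$$d_0=(R'\ell/u_0)^{1/q},\qquad v_i=u_id_i^q,\qquad u_{i+1}=u_i+\beta d_i^{-q},\qquad d_{i+1}=d_i\Big(1-\frac\alpha{v_i+\beta}\Big).$$
Stop at the first $m$ for which $v_m\le v_*$ or $m\ge\kappa K'\ell/\Lambda$. Since $v_{i+1}\le v_i-\kappa\Lambda$ for $i<m$,
$$v_m\le\max\{v_*,(R'-\kappa^2K')\ell\}.\tag{A.6}$$
For the same reason $\sum_{i<m}1/v_i=O(\log\ell)$, so $d_m\ge d_0\ell^{-C}$. Also $d_0\le n^{-1/a}\ell^{c_2}$ for some constant $c_2$.

Let $E_n$ be the event that $|X_n|\le w_1n^{1/a}\ell^{-c_2}$ and that, starting at time $n$, the walk performs $m$ consecutive blocks (B.4) with scales $d_0,\dots,d_{m-1}$. Each block ends in a permitted starting position for the next. The attempt ends at a time $n'\le n(\log n)^C$. Given $\mathcal F_n$ and the condition on $X_n$, its probability is at least
$$e^{-m\Lambda/K'}\ge c_0(\log n)^{-\kappa}.$$

*Step 2: infinitely many attempts succeed.* Let $n_j=\lceil\exp(j^p)\rceil$ with $1<p<1/\kappa$. The ratio $n_{j+1}/n_j$ eventually exceeds any power of $\log n_j$. Hence $E_{n_{2j}}\in\mathcal F_{n_{2j+1}}$ for large $j$. By Lemma B.3(a), $X_{n_{2j-1}}$ is negligible compared with the bound imposed on $X_{n_{2j}}$.

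Sums of the $\xi_t$ are symmetric and unimodal. Therefore, for $k\le n$ and $0<x\le1$,
$$P(|\xi_1+\dots+\xi_k|\le xn^{1/a})\ge x\,P(|\xi_1+\dots+\xi_k|\le n^{1/a})\ge c_0x .$$
It follows that $P(E_{n_{2j}}\mid\mathcal F_{n_{2j-1}})\ge c_0j^{-p\kappa}(\log j)^{-c_2}$ eventually. By the conditional Borel–Cantelli lemma, $E_n$ occurs infinitely often.

*Step 3: the effect of a success.* Suppose that $\limsup y_t/L(I_t)<R'$ and that $E_n$ occurs for a large $n$. Then $|Z_n|\le d_0$ and $I_n^{-\gamma}=o(d_m)$. We claim that $I\le u_i$ and $|Z|\le d_i$ after $i$ blocks. The bound on $I$ is immediate from (B.4).

Suppose that the bound on $Z$ holds after $i$ blocks and fails after $i+1$. By (A.4), $d_{i+1}<|Z_t|\le d_i$ throughout the intervening block. By (A.1), (A.2) and (B.4), during this block $|Z|$ decreases by at least
$$\frac1{d_iu_{i+1}}\sum\underline H(d_iX_s)\ge\frac{\alpha\,d_i^{-1-a}}{u_{i+1}}=\frac{\alpha d_i}{v_i+\beta}=d_i-d_{i+1}.$$
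This is a contradiction, and the claim follows.

Thus $|\Delta_{n'}|\le(1+o(1))d_m$, so $y_{n'}\le(1+o(1))v_m$ and $|W_{n'}|\le w_0/4$. Since $L(I_{n'})\sim\ell$, the first assertion follows from (A.6) on letting $\kappa\uparrow1$ and $K'\uparrow K$. If $R'<K$, choose $\kappa^2K'>R'$ and apply Lemma A.2 with $y_*=2v_*$. $\diamondsuit$

**Lemma A.4** *Let $R>K$ and $0<z<R-K$. Let $\mathcal S$ be the event that the truncation is active infinitely often and $\liminf y_t/L(I_t)\ge z$. There are constants $u_*,y_*$ such that, for every $n\ge1$, $P(\mathcal S\mid\mathcal F_n)\ge1/2$ on*
$$A'_n=\{I_n\ge u_*,\ y_n\ge y_*,\ |D_n|\le I_n^{-\delta}\}.$$

**Proof** Choose $K<K'<K''<R'<R$ with $R'-K''>z$. By Lemma B.1, we can choose $\eta>0$ so small that Lemma B.2 applies to
$$V(w)=\{q(1+\eta)\overline H(w)-w^2\}/K' .$$
Then take $\rho>1$ so close to 1 that (A.1) holds, $\rho^qR'<R$, $\rho^{-q}(R'-K'')>z$, and
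$$\Gamma:=\rho^{-q}\{1+q(1+\eta/2)(1-\rho^{-1})\}>1 .$$

Put $d_k=\rho^{-k}$, and let $k_0$ be the least $k$ with $d_k<|\Delta_n|$. On $A_n'$ we have $|\Delta_n|\le I_n^{-\delta}+r(I_n)$, so $k_0$ is large when $u_*$ is. Below, $o(1)$ denotes quantities that are uniformly small for large $u_*$. For $k\ge k_0$ define
$$\tau_k=\inf\{t\ge n:|\Delta_t|\le d_k\},\qquad v_k=I_{\tau_k}d_k^q,$$
$$\zeta_k=K'\Big[d_k^a\sum_{\tau_k\le s<\tau_{k+1}}V(d_kX_s)\Big]^+,\qquad\Pi_k=\sum_{j\ge0}\Gamma^{-j}\zeta_{k+j}.$$
The stopping times $\tau_k$ are finite because $\Delta_t\to0$. Also $\tau_{k_0}>n$ and $v_{k_0}\ge\rho^{-q}y_*$.

*Step 1: a good event.* By Lemma B.2, $E(e^{\zeta_k/K'}\mid\mathcal F_{\tau_k})\le C$. The variable $\zeta_k$ is $\mathcal F_{\tau_{k+1}}$-measurable. Successive conditioning and Jensen's inequality therefore give
$$E(e^{\Pi_k/K'}\mid\mathcal F_n)\le\prod_{j\ge0}C^{\Gamma^{-j}}=C^{\Gamma/(\Gamma-1)}.$$
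We have $\sum k^{-K''/K'}<\infty$. By Markov's inequality and Lemma B.3(c), for large $u_*$ and $y_*$ the following hold together with conditional probability at least $1/2$:
$$G_n,\qquad v_{k_0}-\Pi_{k_0}\ge1,\qquad \Pi_k\le K''\log k\ \text{ for all }k\ge k_0 .$$
We show that they imply $\mathcal S$.

*Step 2: crossing one level.* Suppose that $v_k\ge1$. Then $I_{\tau_k}^{-\gamma}\le d_k^{q\gamma}=o(1)\,d_k$. By (A.4), $|\Delta_t|\le(1+o(1))d_k$ for all $t\ge\tau_k$.

Assume first that the truncation is active at some $s\in[\tau_k,\tau_{k+1}]$. Then $|\Delta_s|\ge r_s-|D_s|$, so $r(I_s)\le(1+o(1))d_k$. Also $I_s\ge d_k^{-q}$, so $L(I_s)\ge\log k-C$. Since $\rho^qR'<R$, we get
$$v_{k+1}\ge(1-o(1))\rho^{-q}I_s\,r(I_s)^q\ge R'\log(k+1).\tag{A.7}$$

Assume now that it is not active in $[\tau_k,\tau_{k+1}]$. The step at time $\tau_k$ has size at most $\|\phi\|_\infty I_{\tau_k}^{-1/2}$, so $|\Delta_{\tau_k}|\ge(1-o(1))d_k$. Summing the recursion over $\tau_k\le s<\tau_{k+1}$ and using (A.1),
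$$(1-\rho^{-1}-o(1))\,d_k\le\sum_s\frac{|X_sh(W_s)|}{I_{s+1}}\le\frac1{d_kI_{\tau_k}}\sum_s\overline H(d_kX_s).$$
Thus $d_k^a\sum_s\overline H(d_kX_s)\ge(1-\rho^{-1}-o(1))v_k$. Moreover $d_k^a\sum_s(d_kX_s)^2=\rho^qv_{k+1}-v_k$. Hence $\zeta_k\ge\rho^q(\Gamma v_k-v_{k+1})$, and so
$$v_{k+1}\ge\Gamma v_k-\zeta_k.\tag{A.8}$$

*Step 3: iteration.* Put $m_k=v_k-\Pi_k$. Since $\Pi_{k+1}=\Gamma(\Pi_k-\zeta_k)$, inequality (A.8) implies $m_{k+1}\ge\Gamma m_k$. Inequality (A.7) implies $m_{k+1}\ge(R'-K'')\log(k+1)$. By induction, $v_k\ge m_k\ge1$ for all $k\ge k_0$. Since $\Gamma>1$, it also follows that $m_k\ge(R'-K'')\log k$ for all large $k$.

For large $k$ and $\tau_k\le t<\tau_{k+1}$ we obtain $y_t\ge\rho^{-q}v_k\ge z\log k$. Moreover $I_t\le y_t\rho^{q(k+1)}$, so $L(I_t)\le\log k+\log\log y_t+C$. Therefore $\liminf y_t/L(I_t)\ge z$.

Finally, suppose that the truncation is active only finitely often. Then $m_k$ grows at least geometrically, so $d_k\ge I_{\tau_k}^{-\varepsilon}$ for some $\varepsilon<1/q$ and all large $k$. But $\Delta_t\to0$, so Lemma B.3(b) gives, for large $k$,
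$$d_k<|\Delta_{\tau_k-1}|\le\|\phi\|_\infty\sum_{s\ge\tau_k}|X_{s-1}|/I_s=o(I_{\tau_k}^{-\varepsilon}).$$
This is a contradiction. $\diamondsuit$

**Proof of Theorem 3.1** Lemma B.1 gives $0<K<\infty$. Since $|\Delta_t|\le r_t+|D_t|=(1+o(1))r_t$, we have $\limsup y_t/L(I_t)\le R$. Lemma A.3 now proves (i), and also the inequality "$\le$" in (3.2).

Let $R>K$. By Lemma A.3, $\mathcal C$ occurs if $y_t$ is bounded. So on the complement of $\mathcal C$, the events $A'_n$ occur infinitely often. By Lemma A.4 and Lévy's zero–one law, $\mathcal S$ occurs there. Letting $z\uparrow R-K$ completes the proof of (3.2).

The events $\mathcal S$ and $\mathcal C$ are disjoint, so it remains to show that $P(A'_3)>0$. Fix $X_0,\xi_1,\xi_3$ with $X_1\ne0$, and let $\xi_2\to\infty$. We use the identity
$$I_tD_t=I_0D_0+\sum_{s\le t}X_{s-1}\xi_s.\tag{A.9}$$
The value $I_2$ stays fixed and $|D_2|\to\infty$, so $|\Delta_2|\to\infty$. Next, $I_3\sim\xi_2^2$ and $D_3=O(I_3^{-1/2})$. The untruncated step at time 3 tends to zero, so the truncation is active at that time. Hence $|\Delta_3|\sim r(I_3)$ and $y_3\to\infty$. Thus $A'_3$ holds for all large $\xi_2$. Since $g>0$, Fubini's theorem gives $P(A'_3)>0$. $\diamondsuit$

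**Proof of Proposition 3.3** Here $I_t/t$ has a finite positive limit and $X_t=o(t^{1/p})$. For every $\gamma<1/2$, the martingales $\sum X_{s-1}\xi_sI_s^{\gamma-1}$ and $\sum X_{s-1}e_sI_s^{\gamma-1}$ have summable conditional variances and so converge. Summation by parts shows that $D_t$ and $N_t$ are $o(I_t^{-\gamma})$. Hence Lemma A.1 applies, and $Z_t\to0$.

Choose a continuous, compactly supported $\psi$ with $0\le\psi(x)\le x^2$, whose stationary mean is $3/4$ of that of $x^2$. For large $t$ with $|Z_{t-1}|\ge9I_{t-1}^{-\gamma}$, (A.2) and (A.3) give
$$|Z_t|\le|Z_{t-1}|\exp\{-\tfrac23\psi(X_{t-1})/I_t\}.$$
By the ergodic theorem, $\frac23\sum_{s\le t}\psi(X_{s-1})/I_s\sim\frac12\log t$. Iterate from the later of a fixed large time and the last $s\le t$ with $|Z_{s-1}|<9I_{s-1}^{-\gamma}$. Calling this time $s$, we obtain
$$|Z_t|\le s^{-\gamma}(s/t)^{1/2}\,t^{o(1)}\le t^{-\gamma+o(1)}.$$
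Since $\gamma$ can be arbitrarily close to $1/2$, $\mathcal C$ occurs. $\diamondsuit$

**Proof of Theorem 4.1** On $\mathcal C$ we have $\Delta_t-D_t=o(r_t)$, so the truncation is eventually inactive. For large $t$, therefore,
$$I_t\Delta_t-I_{t-1}\Delta_{t-1}=X_{t-1}\phi(\xi_t)+X_{t-1}\{W_{t-1}-h(W_{t-1})\}+X_{t-1}\{e_t-\phi(\xi_t)\}.$$
In both settings $W_t=O(I_t^{-\eta})$ for some $\eta>0$. By (A2), the second term on the right is
$$O(X_{t-1}^2|\Delta_{t-1}||W_{t-1}|^{\varepsilon_0})=o(X_{t-1}^2I_t^{-1/2}),$$
so its partial sums are $o(I_t^{1/2})$.

Since $\phi$ is bounded and $\xi_1$ has a density, $E\{\phi(\xi_1-w)-\phi(\xi_1)\}^2\to0$ as $w\to0$. The third terms therefore sum to a martingale with quadratic characteristic $o(I_t)$. After division by $t^{q/a}$ (by $t$ if $|\theta|<1$), $I_t$ converges weakly to a finite positive variable. By Lenglart's inequality the martingale is $o_P(I_t^{1/2})$, which proves (4.1).

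The same inequality shows that the right-hand side of (4.1) is $O_P(1)$. Under the conditions of Theorem 3.1(ii), however, (3.2) gives $I_t^{1/2}|\Delta_t|\to\infty$ on the complement of $\mathcal C$. $\diamondsuit$

**Proof of Corollary 4.2** If $1/q\le\varepsilon<a/q$, then (A3) holds and $R=0$, so (4.1) holds.

If $\varepsilon<\min(1,a)/q$, then (A3) holds and $R=\infty$, so (4.1) fails. On the complement of $\mathcal C$, let $s\le t$ be the last time at which the truncation was active. Then $s\to\infty$, and by Lemma B.3(b),(c),
$$|\Delta_t|\ge r_s-|D_s|-\|\phi\|_\infty\sum_{j>s}|X_{j-1}|/I_j=(1-o(1))r_s\ge(1-o(1))r_t .$$
Since $D_t=o(r_t)$, it follows that $|\Delta_t|/r_t\to1$.

Now let $\varepsilon\ge a/q$, and suppose that (4.1) holds. By construction, $I_t^{a/q}|D_t-\Delta_t|\le c$ eventually. We show that this is impossible.

Let $a=2$. By (A.9) and the joint convergence of partial sums and their stochastic integrals [4],
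$$I_t^{1/2}(D_t-\Delta_t)\xrightarrow{d}\Big(\int_0^1Y^2\Big)^{-1/2}\int_0^1Y\,dY' .$$
Here $(Y,Y')$ is a Brownian motion with the covariance matrix of $(\xi_1,\xi_1-\phi(\xi_1))$. This matrix is non-singular, because $\xi_1$ is unbounded while $\phi(\xi_1)$ is bounded and not a.s. zero. Given $Y$, the limit is therefore a non-degenerate normal variable, and it cannot be bounded by $c$.

Let $a<2$. Then $I_t^{a/q}\Delta_t\to0$ in probability. By [3], the pair $(t^{-q/a}I_t,\ t^{-2/a}\sum_{s\le t}X_{s-1}\xi_s)$ converges weakly to $(\int_0^1Y^2,\ S)$, where $S=(Y_1^2-[Y]_1)/2$. Hence $|S|\le c(\int_0^1Y^2)^{2/q}$ a.s.

By the Mecke formula for the Poisson process of jumps, this inequality remains a.s. true after inserting a jump of size $x$ at time $s$, for almost every $(s,x)$. Letting $s\uparrow1$ gives $|S+xY_1|\le c(\int_0^1Y^2)^{2/q}$ for almost every $x$. This is impossible because $Y_1\ne0$ a.s. $\diamondsuit$

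Corollary 4.3 follows from Corollary 4.2 for $|\theta|=1$, and from Theorem 4.1 for $|\theta|<1$.

## B Auxiliary results

Throughout this appendix, $\theta=1$ and (A1) and (A2) hold. Let $Y$ be the Lévy process with characteristic exponent $\varsigma|u|^a$. We use two standard facts.

**(IP)** If $d\to0$ and $dX_0\to x$, then $(dX_{\lfloor sd^{-a}\rfloor})_{s\ge0}$ converges weakly in the Skorokhod topology to $Y$ started at $x$ [18]. So, with $J=\lceil Td^{-a}\rceil$, the endpoint $dX_J$, the maximum $\max_{j\le J}d|X_j|$ and the sums $d^a\sum_{j<J}F(dX_j)$ for continuous $F$ converge jointly. Bounds that are uniform over compact sets of starting points follow by passing to subsequences.

**(FK)** Let $V$ be continuous and bounded above. The operators $P_T^Vf(x)=E_x\{e^{\int_0^TV(Y_s)ds}f(Y_T)\}$ form a self-adjoint semigroup on $L^2(\mathbb R)$. Its quadratic form is $\mathcal E(f)-\int Vf^2$, with core $C_c^\infty$ (see, e.g., [2]). Thus $\|P_T^V\|=e^{T\lambda(V)}$, where
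$$\lambda(V)=\sup\Big\{\int Vf^2-\mathcal E(f):\ f\in C_c^\infty,\ \|f\|_2=1\Big\}.$$

By the uncertainty principle, $\lambda_0:=-\lambda(-w^2)>0$.

**Lemma B.1** *We have $0<K<\infty$. Let $K'>0$ and $K'\ne K$. For all sufficiently small $|\eta|$, the number $\lambda(\{U+\eta(1+w^2)\}/K')$ is negative if $K'>K$ and positive if $K'<K$.*

**Proof** Since $U(w)\sim(q-1)w^2$ near zero, $K>0$. Since $U\le C-w^2/2$, scaling gives
$$\lambda(sU)\le Cs-\lambda_0(s/2)^{a/q},$$
which is negative for small $s>0$. Hence $K<\infty$.

By (3.1), $\lambda(U/K)\le0$, and $\lambda(sU)>0$ for $s>1/K$. The functional $\lambda$ is convex, so $\lambda(sU)<0$ for $0<s<1/K$. Finally, the number in the statement is a finite convex function of $\eta$ near zero, and is therefore continuous there. $\diamondsuit$

**Lemma B.2** *Let $V$ be continuous, with $V(w)\le C-c_0w^2$ and $\lambda(V)<0$. Then*
$$E\Big\{\exp\Big(\sup_{n\ge0}d^a\sum_{j<n}V(dX_j)\Big)\Bigm|X_0=x\Big\}$$
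*is bounded uniformly in $x$ and in sufficiently small $d>0$.*

**Proof** By Jensen's inequality, $\int P_1^V1\,dx\le\int e^V<\infty$. The function $P_1^V1$ is also bounded, so it lies in $L^2$. The operator $P_1^V$ is bounded from $L^2$ to the bounded functions, because $Y_1$ has a bounded density. Hence $\sup_xP_T^V1(x)\le Ce^{(T-2)\lambda(V)}$. Fix $T$ for which this is less than $1/2$, and put $J=\lceil Td^{-a}\rceil$.

We claim that $E\exp\{d^a\sum_{j<J}V(dX_j)\}\le1/2$ for small $d$, uniformly in the starting point. The exponent is bounded above by a constant. Along sequences with $dX_0$ convergent, the claim follows from (IP). Along sequences with $|dX_0|\to\infty$, the exponent tends to $-\infty$ in probability.

The exponential in the statement is at most $C\sum_{i\ge0}\exp\{d^a\sum_{j<iJ}V(dX_j)\}$. By the Markov property, the mean of this sum is at most $C\sum_i2^{-i}$. $\diamondsuit$

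**Lemma B.3** *Let $0<\varepsilon<1/q<\gamma<1/2$ and $0<\delta<a/q$.*

*(a) For some constant $c_1$, eventually*
$$|X_t|\le t^{1/a}(\log t)^{c_1},\qquad t^{q/a}(\log\log t)^{-c_1}\le I_t\le t^{q/a}(\log t)^{c_1}.$$
*In particular $X_t=o(I_t^\gamma)$, $I_t\sim I_{t-1}$ and $L(I_t)\sim\log\log t$.*

*(b) We have $\sum_{s\ge t}|X_{s-1}|/I_s=o(I_t^{-\varepsilon})$.*

*(c) There is a non-random function $\omega$, tending to zero at infinity, such that given $\mathcal F_n$, with probability at least $1-\omega(I_n)$,*
$$\Big|\sum_{s=n+1}^tX_{s-1}\xi_s\Big|\le I_t^{1-\delta}\quad\text{and}\quad|N_t|\le I_t^{-\gamma}\qquad\text{for all }t\ge n.$$
*Consequently $D_t=o(I_t^{-\delta})$ and $N_t=o(I_t^{-\gamma})$.*

*(d) There is a constant $b$ such that, when $I_n$ is sufficiently large,*
$$P\big(|X_t-X_n|\le bI_t^\gamma I_n^{1/q-\gamma}\text{ for all }t\ge n\mid\mathcal F_n\big)\ge1/2 .$$

**Proof** Condition (A1) gives a finite variance if $a=2$, and $P(|\xi_1|>x)\le Cx^{-a}$ if $a<2$. In both cases $E\min(1,x^2\xi_1^2)\le C|x|^a$. For predictable $x_s$, discard the terms with $|x_s\xi_s|>1$. The remaining terms are martingale differences by symmetry, so Doob's inequality gives
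$$P\Big(\sup_t\Big|\sum_{s=n+1}^tx_s\xi_s\Big|>1\Bigm|\mathcal F_n\Big)\le C\,E\Big(\sum_{s>n}|x_s|^a\Bigm|\mathcal F_n\Big).\tag{B.1}$$
Next apply Lemma B.2 to $V=\lambda_0/2-w^2$. For a finite stopping time $\tau$ and small $d$, we get
$$\tfrac12\lambda_0d^aj\le d^q(I_{\tau+j}-I_\tau)+\zeta\quad\text{for all }j\ge0,\qquad\text{where }E(e^\zeta\mid\mathcal F_\tau)\le C.\tag{B.2}$$

(a) Let $t=2^k$. Use (B.1) with $x_s=(tk^2)^{-1/a}$ for $s\le t$. Use (B.2) with $\tau=0$, $j=t$ and $\frac12\lambda_0d^at=3\log k$. Outside events of probability $O(k^{-2})$, we obtain $\max_{s\le t}|X_s-X_0|\le(tk^2)^{1/a}$ and $I_t\ge d^{-q}\log k$. The Borel–Cantelli lemma proves (a).

For the other parts we need the following bound. If $0\le p\le2$, $\chi>(a+p)/q$ and $I_n$ is large, then
$$E\Big(\sum_{s>n}|X_{s-1}|^pI_s^{-\chi}\Bigm|\mathcal F_n\Big)\le CI_n^{(a+p)/q-\chi}.\tag{B.3}$$
To prove it, let $u=2^kI_n$ and $d=u^{-1/q}$. The indices $s>n$ with $u\le I_s<2u$ form an interval that begins just after a stopping time, because $I_s$ is predictable. Over this interval $\sum X_{s-1}^2\le2u$, so by (B.2) its expected length is at most $Cd^{-a}$. Since $|w|^p\le1+w^2$, the expected sum of $|X_{s-1}|^p$ over it is at most $Cd^{-a-p}$. Summing over $k\ge0$ gives (B.3).

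(b) Take $p=1$ and $\chi=1-\varepsilon$ in (B.3). The resulting series converges, which implies (b).

(c) Use (B.1) with $x_s=2X_{s-1}I_s^{\delta-1}$, and (B.3) with $p=a$ and $\chi=a(1-\delta)>2a/q$. They show that all partial sums of $\sum_{s>n}X_{s-1}\xi_sI_s^{\delta-1}$ lie in $[-\frac12,\frac12]$, with conditional probability tending to 1 uniformly as $I_n\to\infty$.

The same holds for the convergent martingale $\sum_{s>n}X_{s-1}e_sI_s^{\gamma-1}$, whose conditional variance is at most $C\int_{I_n}^\infty u^{2\gamma-2}du$. Summation by parts gives the two inequalities. Almost surely they hold for some $n$. The last assertion follows from (A.9), since $\delta$ and $\gamma$ can be increased slightly.

(d) Use (B.1) with $x_s=2b^{-1}I_n^{\gamma-1/q}I_s^{-\gamma}$, and (B.3) with $p=0$ and $\chi=a\gamma$. The exceptional probability is at most $Cb^{-a}$. Summation by parts completes the proof. $\diamondsuit$

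**Lemma B.4** *Let $0<K'<K$ and $w_1>0$. There are positive constants $\eta,T,\alpha,\beta$, with $\Lambda=q\alpha-\beta>0$, that have the following property. If $d$ is sufficiently small, $d|X_0|\le w_1$ and $J=\lceil Td^{-a}\rceil$, then given $X_0$ the event*
$$d|X_J|\le w_1,\qquad d^a\sum_{j<J}(dX_j)^2\le\beta,\qquad d^a\sum_{j<J}\underline H(dX_j)\ge\alpha\tag{B.4}$$
*has probability at least $e^{-\Lambda/K'}$.*

**Proof** By Lemma B.1, for small $\eta>0$ the function $V=(q\underline H-w^2)/K'$ has $\lambda(V)>0$. Choose $f\in C_c^\infty$ with $\|f\|_2=1$ and $\mu:=\int Vf^2-\mathcal E(f)>0$. Let $[-l,l]$ contain the support of $f$, with $l\ge w_1$. The spectral theorem and Jensen's inequality give $\langle f,P_T^Vf\rangle\ge e^{\mu T}$. Hence
$$\int_{-l}^lE_x\Big\{e^{\int_0^TV(Y_s)ds};\ |Y_T|\le l\Big\}dx\ge c_0e^{\mu T}.$$

Since $V\le C-w^2/(2K')$, the paths with $\int_0^TY^2>2K'CT$ contribute at most $2l$. On the other paths, the pair $(\int_0^T\underline H(Y),\int_0^TY^2)$ lies in one of $O(T^2)$ unit squares. So, for large $T$, one such square $\mathcal Q$, with lower left corner $(\alpha',\beta')$, satisfies
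$$\int_{-l}^lP_x\big(\text{the pair lies in }\mathcal Q,\ |Y_T|\le l\big)\,dx\ge c_0T^{-2}e^{\mu T}e^{-(q\alpha'-\beta')/K'}.$$

Let $p_s$ be the density of $Y_s-Y_0$. It is positive and continuous, and $p_s(x)\le1/(2|x|)$ by symmetry and unimodality. Kill $Y$ when it leaves $(-l',l')$. By the strong Markov property, for $|x|,|x'|\le l$ the killed transition density at time 1 is at least
$$p_1(x'-x)-\frac1{2(l'-l)}.$$
For large $l'$ this is bounded away from zero.

We can therefore attach one unit of time at each end of the path, so that it starts at any given $x\in[-w_1,w_1]$ and ends in $(-w_1,w_1)$. This costs a constant factor in probability and changes the two integrals by bounded amounts. With $\alpha=\alpha'-C$ and $\beta=\beta'+C$ we obtain
$$P_x\Big(|Y_{T+2}|<w_1,\ \int_0^{T+2}Y^2<\beta,\ \int_0^{T+2}\underline H(Y)>\alpha\Big)\ge c_0T^{-2}e^{\mu T}e^{-(q\alpha-\beta)/K'} .$$
Fix $T$ so large that $c_0T^{-2}e^{\mu T}\ge2$. The probability is positive and at most 1, so $\beta>0$, $q\alpha-\beta>0$ and $\alpha>0$. Rename $T+2$ as $T$ and apply (IP). $\diamondsuit$
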